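# FALSE CONVERGENCE OF MARKOV CHAIN MONTE CARLO ALGORITHMS FOR BAYESIAN INFERENCE OF PHYLOGENY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Markov chains on phylogenetic trees can mix slowly when the data come from a mixture of two trees. The usual safeguards are to compare independent runs and to add heated chains. We construct mixtures on which both fail. We consider Metropolis and Metropolis-coupled chains on topologies, with edge lengths integrated out, data-independent starting trees, and symmetric proposals that include the subtree pruning and regrafting moves. With polynomially many temperatures, chosen arbitrarily, such a chain reaches a prescribed tree in polynomial time and stays there for a time exponential in the number of species. Yet every nontrivial split of that tree has posterior probability close to zero. This holds with high probability over a randomly hidden split, the data and the run. The sampled trees have nearly the same law as in a correctly converged run on other data, so no diagnostic based on them can detect the failure. For the binary symmetric model, polynomially many characters suffice, with edge lengths depending on their number. For reversible models with positive rates, we give fixed mixtures on which the failure persists as the number of characters tends to infinity.

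## 1. Introduction

Bayesian phylogenetic programs such as MrBayes [6] estimate the posterior probability of a tree by running a Markov chain. Useful bounds on the mixing time are rarely available. In practice one starts several runs from random trees, supplements each with heated chains [5], and accepts the answer when the runs agree.

Mossel and Vigoda [9, 10] proved that, on an even mixture of two five-leaf trees, the standard chains have mixing time exponential in the number of characters. Their posterior has two competing peaks, and different runs can settle on different ones. Ronquist et al. [11] replied that the example is artificial, that a better model would cure it, and that standard convergence diagnostics would expose the problem. The last point is the decisive one for a user, since slow mixing that is noticed does not lead to a false conclusion. The effect of heating was also left open in [10].

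We prove that the failure can be invisible. In our examples, independent runs all converge quickly to the same tree $T_2$, with or without heating, and give each of its splits frequency one. The posterior gives each nontrivial split of $T_2$ probability close to zero. The topology $T_2$ is arbitrary, and it may generate an arbitrarily small fraction of the characters. Thus a slight contamination can determine what the algorithm reports while the posterior rejects it.

A bottleneck bound cannot prove such a statement, because it does not say where a run from a random start goes. We follow the run itself. Near a star tree, one can hide a split that dominates the posterior but has almost no effect on trees without a similar split. We then arrange that the rest of the likelihood surface leads to $T_2$ from everywhere, and we control the heated chains at all temperatures.

The closest results are due to Štefankovič and Vigoda. In [14] they expand the likelihood around a star tree, as we do, to prove slow mixing on five-leaf mixtures. In [15] they prove fast convergence for data from one tree with sufficiently short edges and exponentially many characters. Whidden and Matsen [16] study multiple peaks empirically.

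Outside phylogenetics, it is well known that diagnostics can miss a mode. See [1] for complexity-theoretic results and [3, 8] for recent examples; Brown [3] also couples the sampler to one with a different target. Narrow modes are known to obstruct tempering [2, 17], and hiding a random solution from the Metropolis process goes back to Jerrum [7]. Our contribution is to prove false convergence for the phylogenetic posterior and its usual moves.

### 1.1. Formal statement of results for the binary model

Label the species $0,1,\dots,n$, and let $\Omega$ be the set of unrooted binary trees with these leaves. We identify an edge with its *clade*, the set $Y\subseteq[n]$ of leaves that it separates from leaf $0$. Let $\mathcal C(T)$ be the set of the $2n-1$ clades of $T$. The split defined by $Y$ is *nontrivial* if $2\le |Y|\le n-1$.

In the Cavender–Farris–Neyman (CFN) model, leaf $0$ receives a uniform sign, and the sign changes independently along each edge $e$ with probability $\mathbf p(e)\le 1/2$. Given characters $\mathbf D=(D_1,\dots,D_N)$ and a prior density $\Psi$, the posterior probability of $T$ is proportional to
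$$w(T)=\int \Pr(\mathbf D\mid T,\mathbf p)\,\Psi(T,\mathbf p)\,d\mathbf p .$$
For this model we call $\Psi$ *regular* if $\Psi(T,\mathbf p)\ge e^{-n^2}$ whenever all $\mathbf p(e)\le 1/2-1/n$. For large $n$, this includes the uniform prior on topologies with independent uniform edge probabilities or independent exponential edge lengths.

A subtree pruning and regrafting (SPR) move detaches a subtree and reattaches it along another edge. Nearest-neighbor interchanges (NNI) are special SPR moves, and SPR moves are special tree bisection and reconnection (TBR) moves.

A *sampler* maintains trees $T^{(1)},\dots,T^{(M)}$ at inverse temperatures $1=\beta_1\ge\dots\ge\beta_M\ge0$. It uses a symmetric proposal kernel $K$ on $\Omega$ with $K(T,T')\ge n^{-4}$ for all SPR neighbors $T,T'$. Each step is of one of two types, the first having a fixed probability of at least $1/2$.

1. Choose $i$ uniformly and propose $T'\sim K(T^{(i)},\cdot)$. Replace $T^{(i)}$ by $T'$ with probability $\min\{1,(w(T')/w(T^{(i)}))^{\beta_i}\}$.
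2. Choose $i<j$ from a fixed distribution. Exchange $T^{(i)}$ and $T^{(j)}$ with probability $\min\{1,(w(T^{(j)})/w(T^{(i)}))^{\beta_i-\beta_j}\}$.

The output is the *cold chain* $T^{(1)}$. The case $M=1$ includes the SPR and TBR chains on topologies in [10], and fixed mixtures of these with NNI moves. The temperatures, the proposals and the initial distribution are arbitrary. They may depend on $n$, $N$ and $T_2$, but not on the data or on the hidden split defined next.

A *cherry* is a pair of leaves with a common neighbor. Given $T_2\in\Omega$, let $\mathcal X$ be the family of sets $X\subseteq[n]$ that contain exactly one leaf of every cherry of $T_2$. Each side of a nontrivial split of $T_2$ contains a cherry. Hence *a tree with a clade $X\in\mathcal X$ shares no nontrivial split with $T_2$.*

**THEOREM 1.** *Fix $\eta\in(0,1)$ and $r\ge1$. There is a constant $C$ such that the following holds for all large $n$, every $T_2\in\Omega$ and every $N$ with $n^C\le N\le e^n$. There are a CFN distribution $\mathcal D_0$ on $T_2$ and, for each $X\in\mathcal X$, a mixture*
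$$\mathcal D_X=(1-\eta)\Pr(\cdot\mid T_1,\mathbf p_1)+\eta\Pr(\cdot\mid T_2,\mathbf p_2),\qquad X\in\mathcal C(T_1),$$
*with these properties for every regular prior and $N$ independent characters.*

1. *With probability at least $1-3e^{-n}$ over data from $\mathcal D_X$, the clade $X$ has posterior probability at least $1-e^{-n}$. For data from $\mathcal D_0$, the same holds for the tree $T_2$.*
2. *Take any sampler with $M\le n^r$, and let $X$ be uniform in $\mathcal X$. Its runs on data from $\mathcal D_X$ and from $\mathcal D_0$ can be coupled so that, with probability at least $1-n^{-r}$, the two cold chains agree up to time $e^{n/40}$ and*
$$T^{(1)}_t=T_2\qquad\text{for all } M^2n^{21}\le t\le e^{n/40}.$$

**REMARK 2.** Some randomness in $X$ is necessary, since for a fixed mixture a sampler could simply start at the right tree. By Markov's inequality, each sampler fails for nearly every $X$. The edge probabilities in Theorem 1 depend on $N$. The trees have pendant edges of length $O(\log n)$ and very short internal edges.

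### 1.2. General mutation models

A general model has a finite alphabet and a rate matrix $Q$. An edge of length $l$ has transition matrix $P_l=\exp(lQ)$.

**ASSUMPTION 1.** The off-diagonal entries of $Q$ are positive, $Q$ is reversible with respect to a distribution $\pi$, and the state at leaf $0$ has law $\pi$.

This covers the CFN, Jukes–Cantor, Kimura and general time-reversible models with positive rates. We define $w(T)$ by integrating over the edge lengths $\mathbf l$. In this setting a prior is *regular* if its density is bounded below by a positive constant when all lengths are at most $1$.

### 1.3. Statement of the general theorem

In the next theorem the mixture is fixed and $N\to\infty$, as in [10].

**THEOREM 3.** *Let $Q$ satisfy Assumption 1, let $n$ be sufficiently large, and let $T_2\in\Omega$ and $a>0$. There are $\eta\in(0,a)$, $c>0$ and mixtures*
$$\mathcal D_X=(1-\eta)\Pr(\cdot\mid T_1,\mathbf l_1)+\eta\Pr(\cdot\mid T_2,\mathbf l_2),\qquad X\in\mathcal X,$$
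*where $T_1=T_1(X)$ has the clade $X$ and all edge lengths lie in $(0,a)$. There is also a mixture $\mathcal D_0$ of two trees that both have topology $T_2$. For every regular prior the following hold.*

1. *For large $N$, with probability at least $1-e^{-cN}$ over data from $\mathcal D_X$, the tree $T_1$ has posterior probability at least $1-e^{-cN}$. For data from $\mathcal D_0$, the same holds for $T_2$.*
2. *For large $N$, take any sampler with $M\le e^{n/40}$, and let $X$ be uniform. Its runs on data from $\mathcal D_X$ and from $\mathcal D_0$ can be coupled so that, with probability at least $1-e^{-n/5}$, the cold chains agree up to time $e^{n/10}$ and equal $T_2$ for all $M^2n^6\le t\le e^{n/10}$.*
3. *Fix a sampler that does not depend on $N$, has $M\le e^{n/40}$ and $\beta_M>0$, and proposes only NNI, SPR or TBR moves. For all but a fraction $e^{-n/8}$ of the sets $X$, and all large $N$, with probability at least $1-e^{-n/10}$ its cold chain on data from $\mathcal D_X$ equals $T_2$ for all*
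$$M^2n^6\le t\le \exp(c\beta_MN).$$

Part 3 says that more data do not help. The posterior converges to the tree that generated almost all of the characters. The algorithm keeps returning a tree that has no nontrivial split in common with it.

**COROLLARY 4.** *In part 2 of either theorem, let $\delta$ be the error probability and $t_1$ the final time. Consider any diagnostic that is given the trees visited up to time $t_1$ by the cold chains of $k$ independent runs on the same data. Its probabilities of declaring convergence on data from $\mathcal D_X$, with $X$ uniform, and on data from $\mathcal D_0$ differ by at most $k\delta$.*

Our couplings first couple the data and then each run separately, so the corollary follows from a union bound. On $\mathcal D_0$ the runs really have converged. Thus a diagnostic that accepts those correct runs also accepts the incorrect ones. This applies to comparisons of split frequencies and to topological effective sample sizes.

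**REMARK 5.** These are constructed examples, and we make no claim about how often real data behave in this way. In both theorems $X$ is the only substantial internal edge of $T_1$. In Theorem 3, the remaining edges of $T_1$ are chosen to be those that the posterior prefers given $X$.

## 2. Proof of the general theorem

We begin with two lemmas used for both theorems. Say that $T$ is *near* $X$ if $|X\triangle Y|<n/4$ for some $Y\in\mathcal C(T)$, and *far* from $X$ otherwise. A run *examines* its starting trees and all trees that it proposes.

**LEMMA 6.** *For a fixed tree $T$, uniform $X\in\mathcal X$ and large $n$,*
$$\Pr(X\in\mathcal C(T))\le n2^{-(n-1)/2},\qquad \Pr(T\text{ is near }X)\le e^{-n/18}.$$

*Proof.* The set $X$ is determined by independent fair choices: one for each cherry avoiding $0$, and one for each leaf of $[n]$ in no cherry. So $|\mathcal X|\ge2^{(n-1)/2}$. The split of $X$ is nontrivial, and the first bound follows.

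For fixed $Y$, the variable $|X\triangle Y|$ is a sum of independent terms. Its mean is at least $(n-1)/2$, and the squared ranges of the terms sum to at most $2n$. Hoeffding's inequality gives $\Pr(|X\triangle Y|<n/4)\le e^{-(n-2)^2/(16n)}$. Now sum over the clades of $T$. □

**DEFINITION 7.** Weights $w$ form a $(\Delta,H)$-*funnel* if $\max\log w-\min\log w\le H\Delta$ and every $T\ne T_2$ has an SPR neighbor $T'$ with $\log w(T')\ge\log w(T)+\Delta$.

In a funnel, $\log w(T_2)\ge\log w(T)+\Delta$ for every $T\neq T_2$. Put $\beta_{M+1}=0$.

**LEMMA 8.** *Suppose that $w$ is a $(\Delta,H)$-funnel and that $\beta_k-\beta_{k+1}\ge b>0$. Let $t_1\ge t_0\ge16Mn^4(MH+n)$. From any start, with probability at least $1-e^{-n}-t_1e^{-b\Delta/t_0}$, chains $1,\dots,k$ all equal $T_2$ throughout $[t_0,t_1]$.*

*Proof.* Let $U=\sum_{i\le k}\log w(T^{(i)})$. Exchanges among the first $k$ chains do not change $U$. Any update or exchange that would lower $U$ by $y$ is accepted with probability at most $e^{-by}$. So, except with probability $t_1e^{-b\Delta/t_0}$, none of the first $t_1$ steps lowers $U$ by $\Delta/t_0$ or more.

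On this event, once the first $k$ chains all equal $T_2$ they remain there. Moreover, at most $MH+1$ of the first $t_0$ steps raise $U$ by $\Delta$ or more. While one of these chains differs from $T_2$, each step gives such a rise with conditional probability at least $1/(2Mn^4)$. The corresponding binomial variable has mean at least $8(MH+n)$. By the Chernoff bound, it is at most $MH+1$ with probability at most $e^{-n}$. □

We now study the likelihood near a star tree. Let $\mathbf l_*$ give length $\varepsilon$ to the pendant edges of $1,\dots,n$ and length zero to all other edges. The resulting law $P_*$ does not depend on the topology and has full support. Inner products are taken in $L^2(P_*)$. The derivative of $\Pr(x\mid T,\mathbf l)/P_*(x)$ at $\mathbf l_*$, with respect to the length of edge $Y$, is
$$R_Y(x)=\sum_\beta Q_{x_0\beta}\prod_{i\in Y}\frac{P_\varepsilon(\beta,x_i)}{P_\varepsilon(x_0,x_i)} .$$
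It has mean zero. Put $e_Y=R_Y/\|R_Y\|$ and $L_{\mathcal D}(T)=\sup_{\mathbf l}\mathbf E_{\mathcal D}\log\Pr(x\mid T,\mathbf l)$. The next lemma is the classical tangent cone approximation [4].

**LEMMA 9.** *Fix $\varepsilon$, and suppose that $\mathcal D/P_*=1+\eta g+O(\eta^2)$ as $\eta\to0$. Then*
$$L_{\mathcal D}(T)=\mathbf E_{\mathcal D}\log P_*+\eta^2J(T)+o(\eta^2),\qquad J(T)=\max_f\big(\langle g,f\rangle-\tfrac12\|f\|^2\big).$$
*Here $f$ ranges over the sums $\sum_{Y\in\mathcal C(T)}z_Ye_Y$ with $z_Y\ge0$ for $|Y|\ge2$. The supremum defining $L_{\mathcal D}(T)$ may be restricted to $\mathbf l=\mathbf l_*+O(\eta)$.*

*Proof.* Suppose that $\mathbf l$ does at least as well as $\mathbf l_*$. The relative entropy of $\mathcal D$ with respect to $\Pr(\cdot\mid T,\mathbf l)$ is then $O(\eta^2)$. By Pinsker's inequality, $\Pr(\cdot\mid T,\mathbf l)=P_*+O(\eta)$.

The log-determinant of the transition matrix between two leaves equals their distance times $\operatorname{tr}Q$, and edge lengths are linear functions of leaf distances. Hence $\mathbf l=\mathbf l_*+O(\eta)$.

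For such $\mathbf l$, write $\Pr(\cdot\mid T,\mathbf l)/P_*=1+y$. Then $y=\eta f+O(\eta^2)$ with $f$ as in the statement, and every such $f$ arises. Since $y$ has mean zero under $P_*$,
$$\mathbf E_{\mathcal D}\log(1+y)=\eta^2\big(\langle g,f\rangle-\tfrac12\|f\|^2\big)+O(\eta^3).\qquad\square$$

Fix numbers $a_Z>0$ for $Z\in\mathcal C(T_2)$. Let $\mathbf l_2$ give edge $Z$ the length $a_Z\varepsilon^{|Z|/2}$, and put $g_0=\Pr(\cdot\mid T_2,\mathbf l_2)/P_*-1$. Write $\chi_j=\sum_{\alpha\ne\beta}\pi_\alpha Q_{\alpha\beta}^{2-j}$.

**LEMMA 10.** *As $\varepsilon\to0$, we have $\langle e_Y,e_{Y'}\rangle\to0$ for $Y\ne Y'$, and*
$$\langle g_0,e_Y\rangle\to\varphi(Y):=\chi_{|Y|}^{-1/2}\sum_{\mathcal P}\Big(\sum_{\alpha\ne\beta}\pi_\alpha Q_{\alpha\beta}^{1-|Y|+|\mathcal P|}\Big)\prod_{Z\in\mathcal P}a_Z ,$$
*where $\mathcal P$ ranges over the partitions of $Y$ into clades of $T_2$.*

*Proof.* Put $m_\alpha(\beta,\gamma)=\sum_xP_\varepsilon(\beta,x)P_\varepsilon(\gamma,x)/P_\varepsilon(\alpha,x)$. Under $P_*$ the leaves are independent given $x_0$, so
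$$\langle R_Y,R_{Y'}\rangle=\sum_{\alpha,\beta,\gamma}\pi_\alpha Q_{\alpha\beta}Q_{\alpha\gamma}\,m_\alpha(\beta,\gamma)^{|Y\cap Y'|}.$$
We have $m_\alpha(\beta,\beta)\sim(\varepsilon Q_{\alpha\beta})^{-1}$ for $\beta\ne\alpha$, and all other $m_\alpha(\beta,\gamma)$ are bounded. Thus $\|R_Y\|^2\sim\chi_{|Y|}\varepsilon^{-|Y|}$ and $\langle e_Y,e_{Y'}\rangle=O(\varepsilon^{|Y\triangle Y'|/2})$.

Next, $\langle g_0,R_Y\rangle$ is the mean of $R_Y$ under $(T_2,\mathbf l_2)$. Condition on $x_0=\alpha$. The term $\beta=\alpha$ of $R_Y$ is bounded. For $\beta\ne\alpha$, the factor of leaf $i$ is asymptotic to $(\varepsilon Q_{\alpha\beta})^{-1}$ if $x_i=\beta$, and is bounded otherwise.

For all leaves of a set $S$ to have state $\beta$, the clades of the edges carrying substitutions must cover $S$. This has probability $O(\varepsilon^{|S|/2})$. So the patterns in which some leaf of $Y$ differs from $\beta$ contribute $o(\varepsilon^{-|Y|/2})$.

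For $S=Y$, the leading terms come from covers that partition $Y$, with one substitution $\alpha\to\beta$ on each edge. The probability is therefore
$$(1+o(1))\,\varepsilon^{|Y|/2}\sum_{\mathcal P}\prod_{Z\in\mathcal P}a_ZQ_{\alpha\beta}.$$
Summing over $\alpha\neq\beta$ and dividing by $\|R_Y\|$ gives the claim. □

**LEMMA 11.** *The $a_Z$ and a number $s>0$ can be chosen so that $\Phi(T)=s^{-2}\sum_{Y\in\mathcal C(T)}\varphi(Y)^2$ has the following properties. It is injective on $\Omega$, its values differ by at most $n-1$, and every $T\ne T_2$ has an SPR neighbor $T'$ with $\Phi(T')\ge\Phi(T)+3/4$.*

*Proof.* Take $a_Z=s\chi_{|Z|}^{-1/2}$. As $s\to0$, the ratio $\varphi(Y)/s$ tends to the indicator of $Y\in\mathcal C(T_2)$. So for small $s$, $\Phi(T)$ differs from $|\mathcal C(T)\cap\mathcal C(T_2)|$ by less than $1/8$. This gives the bound on its values.

The monomial $\prod_{i\in Y}a_{\{i\}}^2$ occurs in $\varphi(Y)^2$ and in no other $\varphi(Y')^2$. Distinct trees therefore give distinct polynomials in the $a_Z$, and a small perturbation of the $a_Z$ makes $\Phi$ injective.

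If $T\ne T_2$, take a smallest clade of $T_2$ missing from $T$. Its two children $A,B$ are clades of $T$. Prune $B$ and regraft it on the edge above $A$. This creates the clade $A\cup B$. Every other clade of $T_2$ lies in $A$, lies in $B$, contains $A\cup B$ or avoids it. Hence no shared clade is lost. □

*Proof of Theorem 3.* Let $T_1(X)$ maximize $\Phi$ among the trees with clade $X$, and put $h=s\sqrt{2n}$. Let $\mathbf l_1$ give length $\varepsilon$ to the pendant edges of $1,\dots,n$, length $\eta h/\|R_X\|$ to the edge $X$, and length $\eta^2$ to all other edges. Then
$$\mathcal D_X/P_*=1+\eta(g_0+he_X)+O(\eta^2).$$
Define $\mathcal D_0$ in the same way, with $T_2$ in place of $T_1$ and no distinguished edge. Then $\mathcal D_0/P_*=1+\eta g_0+O(\eta^2)$.

By Lemma 10, as $\varepsilon\to0$ the function $J(T)$ for $\mathcal D_X$ tends to
$$\tfrac12\sum_{Y\in\mathcal C(T)}\big(\varphi(Y)+h\mathbf 1_{Y=X}\big)^2=:\tfrac12s^2\Phi_X(T).$$
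We have $\Phi_X=\Phi$ on trees without $X$. On trees with $X$, the difference $\Phi_X-\Phi$ is a constant of size at least $2n$. So $T_1$ is the unique maximizer of $\Phi_X$. For $\mathcal D_0$ the limit is $\frac12s^2\Phi$, and we set $\Phi_0=\Phi$.

Let $\omega\in(0,1)$ be a lower bound on the gaps between values of $\Phi$, and put $\zeta=\omega e^{-n}/10$. Choose $\varepsilon$ and then $\eta$ small, and put $\kappa=\eta^2s^2/2$. By Lemma 9, $L_{\mathcal D_X}/\kappa$ is within $\zeta/2$ of $\Phi_X$ plus a constant, for each $X\in\mathcal X\cup\{0\}$.

Fix a small $\delta>0$. Except with probability exponentially small in $N$, all pattern frequencies are within factors $1\pm\delta$ of their probabilities. Log-probabilities are nonpositive, so the log-likelihood of every $(T,\mathbf l)$ is then within factors $1\pm\delta$ of its expectation. This bounds $w(T)$ from above. Integrating over a small box around a nearly optimal $\mathbf l$ bounds it from below. Hence, for large $N$ and some $c>0$, with probability at least $1-e^{-cN}$,
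$$\big|\log w(T)-\kappa N\Phi_X(T)-\text{const}\big|\le\kappa N\zeta\qquad\text{for all }T. \tag{1}$$
This proves part 1, after decreasing $c$.

For part 2, assume (1) for both data sets. The weights for $\mathcal D_0$ form a $(\kappa N/2,2n)$-funnel, and some gap $\beta_k-\beta_{k+1}$ is at least $1/M$. Apply Lemma 8 with $t_0=M^2n^6$ and $t_1=\lfloor e^{n/10}\rfloor$. For large $N$, the cold chain of this *reference run* equals $T_2$ throughout $[t_0,t_1]$, except with probability $2e^{-n}$.

The reference run is independent of $X$. By Lemma 6, it examines a tree with clade $X$ by time $t_1$ with probability at most $(M+t_1)n2^{-(n-1)/2}$.

For two trees without $X$, (1) shows that the values of $\log(w(T')/w(T))$ for the two data sets agree within a factor $1\pm e^{-n}$. For every real $y$ and $|\delta|\le1/2$,
$$|\min\{1,e^{y}\}-\min\{1,e^{(1+\delta)y}\}|\le|\delta| .$$
So the acceptance probabilities differ by at most $e^{-n}$, whatever the temperatures. Drive both runs with the same randomness. Until a tree with clade $X$ is examined, they separate with probability at most $e^{-n}$ per step. The errors sum to less than $e^{-n/5}$.

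For part 3, let $q_N(X)$ be the probability that $X$ is a clade of a tree examined by the reference run up to time $t_0$, or of one of the at most $8n^3$ TBR neighbors of $T_2$. Under (1), each acceptance probability of the reference run either equals $1$ or tends to $0$, and $\Phi$ determines which. So $q_N(X)$ has a limit $q(X)$. By Lemma 6 the average of $q$ is at most $e^{-n/4}$. Thus $q(X)\le e^{-n/8}$ for all but a fraction $e^{-n/8}$ of the sets $X$.

Fix such an $X$, and apply Lemma 8 with $k=M$ and $b=\beta_M$. Together with the coupling, it shows that on $\mathcal D_X$ all chains equal $T_2$ at time $t_0$, except with probability $2e^{-n/8}$. No neighbor of $T_2$ has the clade $X$, so each later step leaves this state with probability at most $e^{-\beta_M\kappa N/2}$. Taking $c\le\kappa/4$ completes the proof. □

## 3. Proof for the binary model

The preceding proof needs a very large $N$, and it relies on the asymptotic orthogonality in Lemma 10. For polynomial $N$ we use long pendant edges, for which this orthogonality fails.

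Put $\sigma=n^{c_1}$ and define $\lambda$ by $(1+\lambda)^n=n^{c_2}$. We choose $c_1$ large in terms of $r$, then $c_2$ large in terms of $c_1$, and finally $C$. Exponents written $O(r)$ do not depend on these choices. The notation $\tilde O(\cdot)$ hides powers of $n$ whose exponents depend only on $c_1$ and $c_2$. Throughout, $n$ is large.

Multiply each character by its sign at leaf $0$, so that it becomes a vector $x\in\{\pm1\}^n$. Define $q<1/2$ by $\lambda=(1-2q)^2/(q(1-q))$, and put $\theta=1-2q$. Then
$$\lambda/(1+\lambda)\ge1/n,\qquad \theta^2\ge1/n,\qquad q\ge1/3 .$$
Let $P_*$ be the product law with $P_*(x_i=-1)=q$. Norms refer to $P_*$, and $\|\cdot\|$ is the $L^2$ norm.

Let $\tau_Y$ flip the coordinates in $Y$. In this section $R_Y=\tau_YP_*/P_*$. Thus $R_Y=\prod_{i\in Y}R_i$, where the $R_i$ are independent, lie in $[1/2,2]$, and have first three moments $1$, $1+\lambda$ and $1+3\lambda+\lambda^2$. In particular $\|R_Y\|_3\le n^{c_2}$.

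Put $\rho=\sigma/\sqrt N$. We describe edge probabilities by a vector $z$, setting $\mathbf p(Y)=\rho z_Y$ for $|Y|\ge2$ and $\mathbf p(\{i\})=q+\theta\rho z_{\{i\}}$. Then
$$\Pr(\cdot\mid T,z)=\prod_{Y\in\mathcal C(T)}\big(I+\rho z_Y(\tau_Y-I)\big)P_* . \tag{2}$$
Let $\mathcal K_T$ be the cone of vectors indexed by $\mathcal C(T)$ with $z_Y\ge0$ for $|Y|\ge2$. Define
$$f_z=\sum_Yz_Y(R_Y-1),\qquad F_z(S)=\sum_{Y\supseteq S}z_Y .$$
The functions $\prod_{i\in S}(R_i-1)$ are orthogonal, with squared norms $\lambda^{|S|}$. Hence, even for vectors on different trees,
$$\|f_z-f_{z'}\|^2=\sum_{S\ne\emptyset}\lambda^{|S|}\big(F_z(S)-F_{z'}(S)\big)^2. \tag{3}$$

We can now define the distributions. List the nonsingleton clades of $T_2$ by nonincreasing size as $Y_1=[n],Y_2,\dots,Y_{n-1}$. Put $d_j=j(1+\lambda)^{-|Y_j|/2}$, so that
$$d_j-d_{j-1}\ge(1+\lambda)^{-|Y_j|/2}\qquad(j\ge2). \tag{4}$$
Let $u\in\mathcal K_{T_2}$ vanish on singletons and satisfy $F_u(Y_j)=d_j$. By (3), $\|f_u\|^2\le\sum_jj^2\le n^3$. Let $\mathcal D_0=\Pr(\cdot\mid T_2,u)$.

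For $X\in\mathcal X$, let $T_1$ be any tree with clade $X$. Put $v_X=n^4(1+\lambda)^{-|X|/2}$. Let $v$ equal $\rho$ on the other nonsingleton clades of $T_1$ and $0$ on singletons. Set
$$\mathcal D_X=(1-\eta)\Pr\big(\cdot\mid T_1,v/(1-\eta)\big)+\eta\Pr(\cdot\mid T_2,u/\eta),\qquad g_X=v_X(R_X-1).$$

**LEMMA 12.** *Let $z$ be indexed by $\mathcal C(T)$.*

1. *For every $Y\in\mathcal C(T)$, $|z_Y|\le n^{3/2}(1+\lambda)^{-|Y|/2}\|f_z\|$.*
2. *If $X\notin\mathcal C(T)$, then $\|f_z-g_X\|\ge n^{5/2}$.*
3. *If $T$ is far from $X$ and $\|f_z\|\le n^5$, then $|\langle g_X,f_z\rangle|\le n^{12-c_2/8}$.*

*Proof.* We use the inequality $y^2+\lambda y'^2\ge(y-y')^2\lambda/(1+\lambda)\ge(y-y')^2/n$.

For part 1, choose leaves $i,i'$ in different children of $Y$, or $i=i'$ if $Y$ is a singleton. The sets $S$ with $\{i,i'\}\subseteq S\subseteq Y$ have total weight $\sum\lambda^{|S|}\ge n^{-2}(1+\lambda)^{|Y|}$. If $Y=[n]$, then $F_z(S)=z_Y$ for these sets. Otherwise $F_z(S)-F_z(S\cup\{k\})=z_Y$ for a leaf $k$ of the sibling of $Y$. Now apply (3).

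For part 2, let $V$ be the smallest clade of $T$ containing $X$. Choose $i,i'\in X$ in different children of $V$, and $k\in V\setminus X$. For $\{i,i'\}\subseteq S\subseteq X$ we have $F_z(S)=F_z(S\cup\{k\})$, while the corresponding coefficients of $g_X$ are $v_X$ and $0$. So $\|f_z-g_X\|^2\ge n^{-3}(1+\lambda)^{|X|}v_X^2=n^5$.

For part 3, note that $\langle R_X-1,R_Y-1\rangle=(1+\lambda)^{|X\cap Y|}-1$. By part 1, edge $Y$ contributes at most $n^{21/2}(1+\lambda)^{-|X\triangle Y|/2}\le n^{21/2-c_2/8}$. Sum over the edges. □

The next lemma replaces Lemma 11. Put $E_T=\min_{z\in\mathcal K_T}\|f_z-f_u\|^2$, so that $0\le E_T\le n^3$.

**LEMMA 13.** *Every $T\ne T_2$ has an SPR neighbor $T'$ with $E_{T'}\le E_T-n^{-12}$.*

*Proof.* The singleton coordinates of $z$ are free, so the singleton terms of (3) can be made zero. On sets of size at least two, $F_z$ is a *depth function* of $T$: it assigns nonnegative values to the nonsingleton clades, these values do not decrease away from leaf $0$, and each set has the value of the smallest clade containing it. Every depth function arises in this way. Thus $E_T$ is the minimum of
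$$E(F)=\sum_{|S|\ge2}\lambda^{|S|}\big(F(S)-F_u(S)\big)^2$$
over the convex cone of depth functions of $T$. Let $F$ be the unique minimizer.

*Step 1: the minimizer.* Let $j\ge2$ be the largest index with $Y_j\notin\mathcal C(T)$. The children $A,B$ of $Y_j$ in $T_2$ are clades of $T$. Let $V$ be the smallest clade of $T$ containing both, so that $V\ne A\cup B$.

Call a set of size at least two *inner* if it lies in some $Y_i$ with $i>j$. Call it *bridging* if it lies in $A\cup B$ and meets both $A$ and $B$. The trees $T$ and $T_2$ agree on each $Y_i$ with $i>j$. We have $F_u>d_j$ on inner sets, $F_u=d_j$ on bridging sets, and $F_u\le d_{j-1}$ on all other sets. Put $d=(d_j+\lambda d_{j-1})/(1+\lambda)$. We claim that
$$F=F_u\ \text{ on inner sets},\qquad F\le d\ \text{ on all other sets}. \tag{5}$$

Replace $F$ by $F_u$ on inner sets and by $\min\{F,d\}$ elsewhere. The result is a depth function of $T$, and only the terms of bridging sets can increase. Fix $k\in V\setminus(A\cup B)$, and pair each bridging set $S$ with $S\cup\{k\}$. Both have value $F(V)$. Their joint term is proportional to
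$$(F(V)-d_j)^2+\lambda\big(F(V)-F_u(S\cup\{k\})\big)^2,$$
which is increasing in $F(V)$ on $[d,\infty)$. So $E$ does not increase, and (5) follows by uniqueness.

Write $\lambda_A=(1+\lambda)^{|A|}-1$, and define $\lambda_B$ likewise. By (4) and (5), the bridging sets contribute to $E(F)$ the amount
$$\Gamma=\lambda_A\lambda_B(d_j-F(V))^2\ge\big(\lambda/(1+\lambda)\big)^4\ge n^{-4}.$$

*Step 2: two moves.* Let the children of $V$ in $T$ be the disjoint unions $A\cup U_A$ and $B\cup U_B$. For a nonempty set $S$ disjoint from $A\cup B$, the value $F_u(S\cup Z)$ is the same for all nonempty $Z\subseteq A\cup B$. Call it $m(S)$. Put
$$G_A=\sum_{\emptyset\ne S\subseteq U_A}\lambda^{|S|}\Big[(F(V)-m(S))^2-(F(S\cup A)-m(S))^2\Big],$$
and define $G_B$ likewise. By symmetry we may assume that $G_A\ge G_B$.

To *lift* $B$, when $U_B\neq\emptyset$, prune it and regraft it above $V\setminus B$ at depth $F(V)$. The only values that change are those of the sets $S\cup Z$ with $\emptyset\ne S\subseteq U_B$ and $\emptyset\ne Z\subseteq B$, which become $F(V)$. So $E$ changes by $\lambda_BG_B$. In the same way, lifting $A$ changes $E$ by $\lambda_AG_A$.

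To *join*, prune $B$ and regraft it above $A$ at depth $d_j$. This gives a depth function by (5). The bridging terms become zero. If $\emptyset\ne S\subseteq U_A$ and $Z\subseteq A\cup B$ meets $B$, the value of $S\cup Z$ changes from $F(V)$ to $F(S\cup A)$. If $\emptyset\ne S\subseteq U_B$ and $\emptyset\ne Z\subseteq B$, it changes from $F(S\cup B)$ to $F(V)$. No other value changes. So $E$ changes by
$$-\Gamma-\lambda_B(1+\lambda_A)G_A+\lambda_BG_B\ \le\ -\Gamma-\lambda_A\lambda_BG_A . \tag{6}$$

*Step 3: one of the moves succeeds.* If $G_A\ge0$, joining gains at least $\Gamma$. Suppose that $G_A<0$, and put $y=\lambda_B|G_B|$. Lifting $B$ gains $y$, and joining gains at least $\Gamma-\lambda_Ay$. One of these is at least $\Gamma/(1+\lambda_A)$, which suffices if $1+\lambda_A\le n^8$.

Suppose finally that $G_A<0$ and $1+\lambda_A>n^8$. Let $F_1$ result from lifting $A$, so that $E(F_1)\le E_T$. Let $F_2$ be the depth function of $T$ obtained from $F$ by giving every clade $W$ with $A\subsetneq W\subsetneq V$ the value $F(V)$. Put
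$$D^2=\sum_{\emptyset\ne S\subseteq U_A}\lambda^{|S|}\big(F(S\cup A)-F(V)\big)^2 .$$
In the weighted norm defining $E$, we have $\|F_2-F\|^2\ge\lambda_AD^2$. Also, $F_2$ and $F_1$ differ only on sets $S\subseteq U_A$ whose smallest clade is such a $W$, and for these $F(S)=F(S\cup A)$. Hence $\|F_2-F_1\|\le D$. Since $F$ is a projection onto a convex set,
$$E_T+\lambda_AD^2\le E(F_2)\le(\sqrt{E_T}+D)^2 .$$
It follows that $D\le2\sqrt{E_T}/(\lambda_A-1)$, and therefore
$$E(F_2)-E_T\le8n^3/(\lambda_A-1)\le\Gamma/2 .$$
The function $F_2$ satisfies (5). It has the same $\Gamma$ and $G_B$ as $F$, and it has $G_A=0$. By (6), joining from $F_2$ gains at least $\Gamma$, for a net gain of at least $\Gamma/2$. □

We next compare the weights with their quadratic approximations. The superscripts $0$ and $1$ refer to $\mathcal D_0$ and $\mathcal D_X$. Put $g^0=f_u$ and $g^1=f_u+g_X$, so that $\|g^j\|\le2n^4$. Define
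$$W^j(T)=\frac{w(T)}{P_*(\mathbf D^j)},\qquad J^j(T)=\max_{z\in\mathcal K_T}\big(\langle g^j,f_z\rangle-\tfrac12\|f_z\|^2\big).$$
Thus $2J^j(T)$ equals $\|g^j\|^2$ minus the squared distance from $g^j$ to $\{f_z:z\in\mathcal K_T\}$. Let $\mathcal B_T=\{z\in\mathcal K_T:\|f_z\|\le n^5\}$, and let $\widetilde W^j(T)$ be the part of the integral $W^j(T)$ that comes from $\mathcal B_T$.

**LEMMA 14.** *For each $j$, with probability at least $1-3e^{-n}$, every $T$ satisfies*
$$|\log W^j(T)-\sigma^2J^j(T)|\le\sigma n^{11},\qquad \widetilde W^j(T)\ge(1-e^{-n})W^j(T).$$

*Proof.* Call $z\in\mathcal K_T$ *local* if $\|z\|_\infty\le n^9$. By Lemma 12, all of $\mathcal B_T$ is local. Put $\Lambda_z=\Pr(\cdot\mid T,z)/P_*$. For local $z$, expanding (2) gives
$$\|\Lambda_z-1\|_3=\tilde O(N^{-1/2}),\qquad \|\Lambda_z-1-\rho f_z\|_3=\tilde O(N^{-1}). \tag{7}$$
The densities $\Lambda^j$ of $\mathcal D_0$ and $\mathcal D_X$ satisfy (7) with $g^j$ in place of $f_z$. Keeping only the term of (2) in which no nonsingleton clade is flipped shows that $\Lambda_z\ge1/2$. Also $\Lambda_z\le3^n$.

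*Local parameters.* Let $\ell(z)=\sum_{x\in\mathbf D^j}\log\Lambda_z(x)$. For $y\ge-1/2$ we have $\log(1+y)=y-y^2/2+O(|y|^3)$ and $|\log(1+y)|\le2|y|$. So (7) and Hölder's inequality give
$$\mathbf E\,\ell(z)=\sigma^2\big(\langle g^j,f_z\rangle-\tfrac12\|f_z\|^2\big)+\tilde O(N^{-1/2}),\qquad \operatorname{Var}\ell(z)\le4\sigma^2\|f_z\|^2+1 .$$
Each summand is at most $2n$ in absolute value. By Bernstein's inequality, $\ell(z)$ is within $O(n^{3/2}\sigma\|f_z\|+n^4)$ of its mean, except with probability $2e^{-n^3}$.

Apply this on a grid of mesh $3^{-n}N^{-2}$ in the coordinates $\rho z$. Since $N\le e^n$, the grids of all trees together have $e^{O(n^2)}$ points. The partial derivatives of $\log\Lambda_z$ in these coordinates are at most $2\cdot3^n$ in absolute value, so rounding to the grid costs $O(1)$. Hence, except with probability $e^{-n^2}$, for all $T$ and all local $z$,
$$\Big|\ell(z)-\sigma^2\big(\langle g^j,f_z\rangle-\tfrac12\|f_z\|^2\big)\Big|\le n^5(1+\sigma\|f_z\|). \tag{8}$$

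The maximizer $z^*$ in $J^j(T)$ has $\|f_{z^*}\|\le2n^4$. The box $\rho z\in\rho z^*+[0,1/N]^{2n-1}$ lies in $\mathcal B_T$ and has prior mass at least $e^{-4n^2}$. On this box the main term of (8) varies by at most $1$. Therefore
$$|\log\widetilde W^j(T)-\sigma^2J^j(T)|\le3\sigma n^{10}. \tag{9}$$
By (8), the local points outside $\mathcal B_T$ contribute at most $\exp(-\sigma^2n^{10}/4)$ to $W^j(T)$.

*Nonlocal parameters.* We use the testing argument of Schwartz [13]. The correlation between two leaves, divided by its value under $P_*$, is the product of $1-2\rho z_Y$ along their path. These factors are nonnegative, and the square of each is a ratio of products of at most two such path products. All correlations under $P_*$ are at least $1/n$. So if every correlation is within $\delta=\rho n^7$ of its value under $P_*$, then $\|z\|_\infty\le2n^8$ and $z$ is local.

The correlations under $\mathcal D_0$ and $\mathcal D_X$ are within $\delta/4$ of those under $P_*$. Let $\mathcal E$ be the event that all empirical correlations are within $\delta/2$ of those under $P_*$. By Hoeffding's inequality, $\mathcal E$ fails for our data with probability at most $e^{-n^2}$. Under any nonlocal parameter, $\mathcal E$ has probability at most $\exp(-\sigma^2n^{14}/8)$.

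By Fubini's theorem and Markov's inequality, except with probability $e^{-n}$, on $\mathcal E$ the nonlocal part of $\sum_Tw(T)$ is at most $\exp(n-\sigma^2n^{14}/8)$ times the true probability of the data. The ratio of that probability to $P_*(\mathbf D^j)$ has mean
$$(1+\|\Lambda^j-1\|^2)^N\le\exp(5\sigma^2n^8).$$
A second use of Markov's inequality shows that, except with a further probability $e^{-n}$, the nonlocal part of each $W^j(T)$ is at most $\exp(-\sigma^2n^{13})$.

Since $J^j\ge0$, both remainders are negligible compared with (9). □

Put $\Delta=\sigma^2n^{-13}$. On the events of Lemma 14, Lemmas 12 and 13 have three consequences.

- **(a)** $W^0$ is a $(\Delta,n^{16})$-funnel.
- **(b)** The distance from $g^1$ to the cone of $T$ is at most $n^{3/2}$ if $X\in\mathcal C(T)$, and at least $n^{5/2}-n^{3/2}$ otherwise. So in $\log W^1$, every tree with $X$ exceeds every tree without $X$ by at least $\sigma^2$.
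- **(c)** If $T$ is far from $X$, then $|\log W^1(T)-\log W^0(T)|\le3\sigma n^{11}$. This is because both maxima $J^j(T)$ are attained in $\mathcal B_T$, where part 3 of Lemma 12 applies.

Since $|\Omega|\le e^{n^2}$, (a) and (b) prove part 1 of Theorem 1.

The bound in (c) is too weak for cold chains, whose decisions between nearly tied trees depend on the noise in the data. For these we couple the data sets.

**LEMMA 15.** *Let $X$ be uniform. The data sets can be coupled, with $\mathbf D^0$ independent of $X$, so that the following holds for any sampler and any $t\geq1$. Except with probability $O((M+t)/\sigma)$, the two runs agree for $t$ steps and examine only trees far from $X$.*

*Proof.* Put $\gamma=N^{-1/3}$. Each of $\mathcal D_0$ and $\mathcal D_X$ is an average of flipped copies of $P_*$, indexed by the set of nonsingleton clades whose edges mutate. Consider a nonempty set $\mathcal S$ of such clades of $T_2$. Its weight in the second component of $\mathcal D_X$ is at least
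$$\eta^{1-|\mathcal S|}\Big(1-\rho\sum_Yu_Y/\eta\Big)\prod_{Y\in\mathcal S}\rho u_Y ,$$
which is at least $1-\gamma$ times its weight in $\mathcal D_0$. The empty set has weight at least $1-\gamma$ in $\mathcal D_X$. Hence
$$\mathcal D_X=(1-\gamma)\mathcal D_0+\gamma\mathcal R$$
for a probability distribution $\mathcal R$.

Mark each position independently with probability $\gamma$. At the unmarked positions, use the same characters from $\mathcal D_0$ in both data sets, and call these the *core*. At the $m$ marked positions, draw independent characters from $\mathcal D_0$ for $\mathbf D^0$ and from $\mathcal R$ for $\mathbf D^1$. Except with probability $e^{-n}$, we have $m\le2\gamma N$. Put
$$W^{\rm core}(T)=\int_{\mathcal B_T}\prod_{x\in\text{core}}\Lambda_z(x)\,d\Psi .$$

Let $T$ be far from $X$, and let $z\in\mathcal B_T$. Write $\mu_1$ and $\mu_2$ for the first two moments of $\Lambda_z-1$ at a marked position. Under $\mathcal D_0$, both are $\tilde O(1/N)$ by (7). Under $\mathcal R=\mathcal D_0+(\mathcal D_X-\mathcal D_0)/\gamma$, (7) gives
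$$m|\mu_1|\le2\sigma^2|\langle g_X,f_z\rangle|+\tilde O(N^{-1/3}),\qquad m\mu_2=\tilde O(N^{-1/3}).$$
By Lemma 12 and the choice of constants, $m|\mu_1|$ and $m\mu_2$ are at most $\sigma^{-4}$ in both cases. Thus
$$\mathbf E\Big(\prod_{x\text{ marked}}\Lambda_z(x)-1\Big)^2=(1+2\mu_1+\mu_2)^m-2(1+\mu_1)^m+1=O(\sigma^{-4}).$$
The ratio $\widetilde W^j(T)/W^{\rm core}(T)$ is an average of this product over $z$, with respect to a probability measure determined by the core. Given the core and $X$, it therefore lies in $1\pm1/\sigma$, except with probability $O(1/\sigma)$.

Run the sampler with the weights $W^{\rm core}$, $W^0$ and $W^1$, using the same randomness. The core run examines at most $M+t$ trees. Given the core, these are independent of $X$ and of the marked characters. By Lemmas 6 and 14 and a union bound, except with probability $O((M+t)/\sigma)$, they are all far from $X$ and satisfy $W^j/W^{\rm core}=1+O(1/\sigma)$.

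On this event, the runs can separate only if the uniform variable deciding some step falls within $O(1/\sigma)$ of the acceptance probability of the core run. This has probability $O(t/\sigma)$. □

Lemma 15 covers only polynomially many steps. To control the hot chains for an exponential time, we use an estimate in the spirit of the localization of electrical flows [12]. It is only a tool here, and we include a proof.

**LEMMA 16.** *Consider a finite network on $V\cup\{a,b\}$ in which each $y\in V$ has total conductance $\kappa_y>0$ to $\{a,b\}$. Let $h(x)$ be the probability that the walk from $x\in V$ hits $a$ before $b$. Let $h'(x)$ be the same probability after each conductance is multiplied by a factor in $[e^{-\zeta},e^\zeta]$, where $\zeta\le1$. Then*
$$\big|\sqrt{h'(x)}-\sqrt{h(x)}\big|\le\zeta\Big(2+\log\frac{\sum_y\kappa_y}{\kappa_x}\Big)^{1/2}.$$

*Proof.* We may assume that $V$ is connected and that $h(x)>0$. Interpolate the conductances as $c_e(s)=c_ee^{s\xi_e}$, where $|\xi_e|\le\zeta$ and $0\le s\le1$. Fix $s$. Let $G$ be the voltage when a unit current enters at $x$ and both $a$ and $b$ are grounded. Then $G>0$ on $V$, and
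$$\sum_ec_e\nabla G\,\nabla\phi=\phi(x)\qquad\text{whenever }\phi(a)=\phi(b)=0. \tag{10}$$
Differentiating the equations that make $h$ harmonic, and using (10), gives $\partial_sh(x)=-\sum_ec_e\xi_e\nabla h\,\nabla G$.

Let $\bar G_e$ be the sum of $G$ over the two ends of $e$. Since $h$ is harmonic, (10) with $\phi=h-h^2$ gives
$$\sum_ec_e\bar G_e(\nabla h)^2=h(x)-h(x)^2 .$$

The numbers $\nu_y=\kappa_yG(y)$ sum to $1$. So the edges meeting $\{a,b\}$ contribute $1$ to $\sum_ec_e(\nabla G)^2/\bar G_e$. On the other edges, $(\nabla G)^2/\bar G_e\le\frac12\nabla G\,\nabla\log G$. Apply (10) with $\phi=\log G$ on $V$, and then Jensen's inequality:
$$\sum_{e\subseteq V}c_e\nabla G\,\nabla\log G=\sum_y\nu_y\log\frac{G(x)}{G(y)}\le\log\Big(G(x)\sum_y\kappa_y\Big)\le\log\frac{\sum_y\kappa_y}{\kappa_x}.$$
The last expression changes by at most $2$ as $s$ varies. The Cauchy–Schwarz inequality now bounds $|\partial_sh(x)|/\sqrt{h(x)}$ by the right side of the lemma. Integrate over $s$. □

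*Proof of Theorem 1.* It remains to prove part 2. Put
$$t_0=M^2n^{21},\qquad t_1=\lfloor e^{n/40}\rfloor,\qquad b=2nt_0/\Delta=n^{O(r)}/\sigma^2\le 1/M .$$
Let $k$ be the largest index with $\beta_k-\beta_{k+1}\ge b$. It exists because the gaps sum to $1$, and it satisfies $\beta_{k+1}\le Mb$. Call chains $1,\dots,k$ *frozen* and the others *hot*.

By (a) and Lemma 8, the frozen chains of the run on $\mathbf D^0$ equal $T_2$ throughout $[t_0,t_1]$, except with probability $O(e^{-n})$. By Lemma 15, except with probability $n^{O(r)}/\sigma$, the run on $\mathbf D^1$ agrees with it up to time $t_0$, and all its trees are then far from $X$. We must show that the frozen chains of this second run also stay at $T_2$. There are three ways in which this can first fail.

First, a frozen chain may propose a tree near $X$. Proposals from $K(T_2,\cdot)$ are independent of $X$, so this has probability at most $t_1e^{-n/18}$.

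Second, a frozen chain may accept a far tree $T\ne T_2$, by an update or by an exchange with a hot chain. By (a) and (c), $\log W^1(T_2)-\log W^1(T)\ge\Delta/2$. So this has probability at most $t_1e^{-b\Delta/2}\le t_1e^{-n}$.

Third, a hot chain may propose a tree near $X$. If $k=M$, there is nothing to prove. Otherwise, until one of the three events occurs, the hot chains follow the autonomous Markov chain in which every step involving a frozen index is a hold. With weights $W^j$, this is a Metropolis chain with symmetric proposals for
$$\mu^j(y)=\prod_{i>k}W^j(y_i)^{\beta_i}.$$
Kill it before each step with probability $\delta=1/t_1$. Let $h^j(y)$ be the probability that, from $y$, it proposes a tree near $X$ before being killed.

Let $y^*$ be the hot state of the run on $\mathbf D^0$ at time $t_0$. The pair $(\mathbf D^0,y^*)$ is independent of $X$, and the expected number of proposals is at most $t_1$. So Lemma 6 gives
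$$\mathbf E\,h^0(y^*)\le t_1e^{-n/18}.$$

On the set $V$ of hot states whose trees are all far from $X$, the function $h^j$ is a hitting probability in the following network.

- Distinct states $y,y'\in V$ are joined with conductance $(1-\delta)\min\{\mu^j(y),\mu^j(y')\}$ times the probability of proposing $y'$ from $y$.
- The state $y$ is joined to the first terminal with conductance $(1-\delta)\mu^j(y)$ times the probability of proposing a tree near $X$.
- The state $y$ is joined to the second terminal with conductance $\delta\mu^j(y)$.

By (c), the two networks satisfy the hypothesis of Lemma 16 with
$$\zeta=3M^2b\,\sigma n^{11}=n^{O(r)}/\sigma .$$
By (a), the logarithm in that lemma is at most
$$\log t_1+M\log|\Omega|+M^2b\,\sigma^2n^3=n^{O(r)} .$$
Hence $h^1(y^*)\le2h^0(y^*)+n^{O(r)}/\sigma^2$ whenever $y^*\in V$. The killing spares the first $t_1$ steps with probability at least $1/4$. So the third event has probability at most $8t_1e^{-n/18}+n^{O(r)}/\sigma^2$.

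All the errors together are at most $n^{O(r)}/\sigma$, which is below $n^{-r}$ when $c_1$ is large. Outside these events the two cold chains agree up to time $t_0$, and both equal $T_2$ from then until $t_1$. □

## 4. Future directions

Our samplers move on topologies, with the edge lengths integrated out. Most programs move on topologies and lengths jointly, and the theorems do not cover them. The main missing step is to prove that such a chain reaches $T_2$ quickly.

The theorems also assume that the starting trees do not depend on the data, and Corollary 4 concerns diagnostics that see only the sampled trees. Starting trees computed from the data, and direct tests of model fit, are not covered. It would be valuable to find an efficient check of this kind that is provably sound for a natural class of mixtures.

Finally, Theorem 1 has polynomial sequence length, with a very large exponent, but its edge lengths depend on $N$. Theorem 3 has fixed short edges, but it needs very long sequences. Can false convergence occur with polynomially many characters when all edge lengths lie between two positive constants?
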